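# SHOM: Half-Order Momentum Makes Large Batch Training Bandwidth-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches reduce the number of training steps, and sparsification reduces the cost of each step. Experiments indicate that the two savings compete. We determine how far they can be combined for non-convex losses with Lipschitz gradient and Hessian. We propose SHOM, in which every node follows its own replica of the model and exchanges Random-$k$ samples of a half-order momentum. With $n$ nodes, gradient variance $\sigma^2$ and compression ratio $k$ in both directions, SHOM finds an $\varepsilon$-stationary point in

$$\tilde O\big(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2}/n+\varepsilon^{-3/2}/k\big)$$

steps. This holds for every $n$ and $k$. Compression multiplies neither the accelerated term nor the statistical term, and its cost is independent of the gradient Lipschitz constant up to logarithms. We prove that the last two terms are optimal among all protocols, unless a single node is faster by itself. The whole bound is optimal in the same sense among zero-respecting protocols. Within that class, a mask shared by all nodes, as in SLAMB, can be polynomially slower, and so can Random-$k$ communication without local updates.

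## 1. Introduction

A data parallel training run is limited by the number of sequential steps the loss requires, the number of samples the noise requires, and the bandwidth of the network. SLAMB (Xu et al., 2023) addresses all three. It uses large batches, synchronizes a random fraction $k$ of the momentum, updates the other coordinates locally, and occasionally averages the models. Its analysis assumes a bound on the gradient error caused by disagreement between replicas. It therefore leaves open how small $k$ can be at a given batch size, and which design attains the limit.

For losses that are only smooth, the answer is negative. Tyurin (2026) shows that random sparsification cannot improve on the better of dense mini-batch SGD and one node working alone. We answer the question under the standard additional assumption of a Lipschitz Hessian.

Let $L$ and $\rho$ be the Lipschitz constants of the gradient and the Hessian, and let $\Delta$ bound the initial gap. Set

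$$Q=\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}},\qquad \kappa=\frac{L}{\sqrt{\rho\varepsilon}},\qquad b=\frac{\sigma^2}{\varepsilon^2}.$$

Gradient descent takes $O(\kappa Q)$ iterations, accelerated methods take $O(\sqrt\kappa\, Q)$, and cubic Newton takes $O(Q)$. Table 1 shows what happens under a bandwidth limit.

*Table 1.* Steps needed to find an $\varepsilon$-stationary point, up to logarithms. Sending a dense vector takes $1/k$ steps. The first two rows do not use a Lipschitz Hessian. The constant $L_A$ measures the global variation of the Hessian and can be of order $L$.

| Method | Steps |
|---|---|
| Dense mini-batch SGD | $\kappa Q\,(1+b/n+1/k)$ |
| Inkheart SGD (Begunov & Tyurin, 2026) | $\kappa Q\big(1+\frac bn+\sqrt{\frac b{nk}}+\frac1{kn^{1/3}}\big)+\frac{L_A\Delta}{k\varepsilon^2}$ |
| Dense acceleration with $\sigma=0$ (Li & Lin, 2022) | $Q\sqrt\kappa/k$ |
| **SHOM** | $Q\,(\sqrt\kappa+b/n+1/k)$ |
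| **Lower bound, every protocol** | $Q\,(b/n+\min\{1/k,b\})$ |

This paper makes three contributions.

- We give an algorithm whose sequential, statistical and communication costs add, for every number of nodes (Theorem 4.1). Its communication time is that of sending $\tilde O(Q)$ vectors, although it uses only stochastic gradients.
- We prove a matching lower bound for arbitrary messages, which covers Top-$k$, sketching, quantization and error feedback (Theorem 5.1).
- We show that two features of the algorithm, private masks and local compensation, each give a polynomial advantage (Theorem 5.2).

## 2. Related Work

**Optimization with a Lipschitz Hessian.** The rate $\varepsilon^{-3/2}$ is due to Nesterov & Polyak (2006). First-order methods attain $\varepsilon^{-7/4}$ (Carmon et al., 2017; Li & Lin, 2022). Zhou (2026) proved this optimal for deterministic methods, and Zhang et al. (2026) for randomized ones. For the stochastic rate $\varepsilon^{-7/2}$, see Fang et al. (2019), Cutkosky & Mehta (2020) and the lower bound of Arjevani et al. (2020). We borrow from Carmon et al. the principle that the failure of a convex solver exposes negative curvature.

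**Large Batch and Local Training.** LAMB (You et al., 2020) and SLAMB use layer-wise scaling to reach very large batches. Local updates are known to benefit from nearly quadratic losses (Woodworth et al., 2021; Glasgow et al., 2022). Those analyses count rounds of dense communication.

**Compressed Communication.** Private masks appear on the uplink in Mishchenko et al. (2019), and on the downlink in Philippenko & Dieuleveut (2021) and Gruntkowska et al. (2024). The closest result to ours is that of Begunov & Tyurin (2026). Their communication term improves with $n$ when $L_A$ is small, but remains proportional to $\varepsilon^{-2}$. Momentum is compressed in Lin et al. (2018), in SLAMB, and in Iosub & Levy (2026). The square root of the summation operator is familiar from private counting (Fichtenberger et al., 2023), and power-law memory has been used in federated learning (Partohaghighi et al., 2026).

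**Lower Bounds.** We use the chain method of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). Tyurin (2026) treats bandwidth for homogeneous data and random sparsifiers. The function in Appendix C combines the block chain of Zhou (2026) with the saturating links of Woodworth et al. (2021).

## 3. Motivation and Insights

This section is heuristic, and no proof depends on it.

**One vector per epoch.** In a ball of radius $\sqrt{\varepsilon/\rho}$, the gradient is affine up to an error $\varepsilon$. Training therefore splits into about $Q$ epochs, each solving a nearly quadratic problem in $S\approx\sqrt\kappa+b/n$ steps. We want $k\approx1/S$, so that a node receives one vector's worth of data in an entire epoch.

Take the ball radius, the epoch length and $\varepsilon$ as units, and consider frequencies $1\le s\le S$. Random-$k$ applied to a signal of unit size adds white noise of unit intensity. The gradient noise of one node has intensity at most about $n$.

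**Naive local compensation.** A momentum method responds to gradients with gain $s^{-2}$. A replica that applies this gain to its own noise drifts by $\sqrt n$ and leaves the ball. A smaller learning rate prevents the drift but also slows the mean of the replicas.

**Half-order drag.** Give each replica the gain $1/(s^2+\sqrt{ns})$ instead. Its squared drift is about $\int_1^S n/(ns)\,ds=\log S$. The server cancels the drag on the mean $\bar x$ by supplying the force $\sqrt n\,m$, where $m$ is the half-derivative of $\bar x$ up to sign.

The signal $m$ has unit size. Sparsifying it therefore adds a force noise of intensity $n$, which each replica already tolerates. With private masks, this noise averages across nodes. The server computes $m$ from half-integrals of the local gradients. These have size about $\sqrt n$, so their sparsification errors also average to unit intensity.

## 4. Algorithm

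**Problem setup.** A server and $n$ nodes minimize $f:\mathbb R^d\to\mathbb R$. In one *step*, each node queries a stochastic gradient at a point of its choice, sends at most $B$ bits to the server, and receives at most $B$ bits from it. Here $1\le B\le d$, and $k=B/d$. Random seeds and the problem constants are common knowledge. A protocol *succeeds* if the server or a designated node outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$.

**Notations and definitions.**

- $C$ and $c$ denote positive absolute constants, which may change from line to line.
- $\ell=\lceil C_0\log(2+n+d+\kappa+Q+b)\rceil$. The absolute constant $C_0$ is chosen last. It makes $\ell$ sufficiently large and makes each polynomial in $\ell,n,d,\kappa,Q,b$ that occurs below at most $e^{\ell/100}$. Tildes hide powers of $\ell$.
- A bar denotes the average over nodes.
- $\mathcal C(v)$ rounds each coordinate of $v$, randomly and without bias, to a neighboring multiple of $d^{-1/2}$. It then keeps $kd$ uniformly random coordinates and divides by $k$. Each use has fresh randomness, and

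$$\mathbb E\,\mathcal C(v)=v,\qquad \mathbb E\|\mathcal C(v)-v\|^2\le(\|v\|^2+1)/k. \tag{1}$$

- A power series $h(z)=\sum_j h_jz^j$ acts on sequences by $(hg)_t=\sum_{j\le t}h_jg_{t-j}$.

### 4.1. SHOM algorithm

SHOM stands for Sparse Half-Order Momentum. Its parameters are

$$r=\tfrac12\ell^{-8}\sqrt{\varepsilon/\rho},\quad \mu=\tfrac12\ell^{8}\sqrt{\rho\varepsilon},\quad R=\ell^4,\quad\Gamma=\ell^6,\quad S=\big\lceil\ell^{20}(\sqrt\kappa+b/n+1/k)\big\rceil .$$

Thus $\mu r=\varepsilon/4$ and $\rho r=\ell^{-16}\mu$. Its filters are

$$D=S(1-z),\qquad\alpha=2-1/\ell,\qquad Z=D^\alpha+\sqrt n\,D^{1/2},$$

with powers defined by the binomial series. Let $\varphi_t$ be the coefficient of $z^{S-1-t}$ in $D^{-\alpha-1/2}$.

> **Algorithm 1** $\mathrm{Solve}(y,\gamma,w,a)$
>
> **Input:** anchor $y$, shift $\gamma\ge\mu$, warm start $w$ with $\|w\|\le r$, vector $a$.
>
> Set $x_0^{(i)}=0$. For $t=0,\dots,S-1$:
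>
> 1. Node $i$ draws a stochastic gradient $G$ at $y+w+rx_t^{(i)}$ and sets $g_t^{(i)}=\frac{\Gamma}{\gamma r}\big(G+\gamma(w+rx_t^{(i)})-a\big)$.
> 2. Node $i$ computes $u_t^{(i)}=(D^{-1/2}g^{(i)})_t$ and sends $\mathcal C(u_t^{(i)})$.
> 3. The server averages these messages into $\hat u_t$ and computes $m_t=(D^{1-\alpha}\hat u)_t$. It sends each node an independent sample $\hat m_t^{(i)}=\mathcal C(m_t)$.
> 4. Node $i$ solves $(Zx^{(i)})_{t+1}=-g_t^{(i)}-\sqrt n\,\hat m_t^{(i)}$ for $x_{t+1}^{(i)}$.
>
> **Output:** the *solution* $r\sum_t\varphi_t\bar x_t\big/\sum_t\varphi_t$, unless an alarm occurs first.

Line 4 is an explicit update, since the constant coefficient of $Z$ is positive.

**Energy monitor.** The *energies* of $x_t^{(i)}$, $u_t^{(i)}$ and $m_t$ are

$$\|x_t^{(i)}\|^2,\qquad \|u_t^{(i)}\|^2/(n\Gamma^2),\qquad n\|m_t\|^2.$$

A vector's *score* is its energy rounded down to an integer and capped at $\Theta=nSR^2$. Nodes attach their scores to their messages and omit any vector whose score is capped.

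In each iteration the server adds the scores of the groups $\{x_t^{(i)}\}_i$, $\{u_t^{(i)}\}_i$ and $\{m_t\}$ to a running total, in that order. A group is *accepted* if the total stays below $\Theta$. At the first rejection the call ends with an *alarm*. The server then picks one of the vectors counted so far, with probability proportional to its score, and the call returns that vector normalized to unit length.

**Model synchronization.** The result of a call is assembled and broadcast in one dense exchange, with total rounding error at most $S^{-2}$ before multiplication by $r$. An alarm vector is normalized again after rounding.

> **Algorithm 2** SHOM
>
> Let $\gamma_j=2^j\mu$ and $\delta=\mu r^2/(256\ell)$. Let $J$ be the least integer with $\gamma_J\ge\max\{2L,\ell\sqrt{2L\Delta}/r\}$. Starting at $y=0$, repeat the following *attempt*.
>
> 1. **Down sweep.** Set $w_J=0$. For $j=J-1,\dots,0$, call $\mathrm{Solve}(y,\gamma_j,w_{j+1},0)$. On an alarm $v$, go to 2. On a solution $x$, set $w_j=w_{j+1}+x$. If $\|w_j\|>r$ or $j=0$, take $\pm w_j$ as the candidates and go to 3.
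> 2. **Up sweep.** For $i=j+1,\dots,J$, call $\mathrm{Solve}(y,\gamma_i,w_i,\gamma_irv)$. On an alarm, replace $v$ by the new vector. On a solution $x$, add $\pm x$ to the candidates.
> 3. **Test.** For each candidate $w$, estimate $\nabla f(y+w)$ and $\nabla f(y+w/2)$ to accuracy $\varepsilon\ell^{-6}$. If the first estimate has norm at most $3\varepsilon/4$, output $y+w$. Otherwise move to any $y+w$ whose second estimate has inner product at most $-2\delta$ with $w$, if there is one.

### 4.2. Convergence analysis

**Assumptions.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz in operator norm, and $f(0)-\inf f\le\Delta$. Given the past, the stochastic gradients of a step are independent and unbiased for $\nabla f$, with mean squared error at most $\sigma^2$. The accuracy is small enough that $\kappa,Q\ge1$.

**Theorem 4.1.** *For every $n$, $d$ and $B$, SHOM succeeds within*

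$$\tilde O\Big(Q\Big(\sqrt\kappa+\frac bn+\frac1k\Big)\Big)=\tilde O\Big(\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}+\frac{\Delta\sqrt\rho\,\sigma^2}{n\,\varepsilon^{7/2}}+\frac{\Delta\sqrt\rho}{k\,\varepsilon^{3/2}}\Big)$$

*steps.*

The proof is in Appendix A. One node can also simulate the algorithm with $n=k=1$ and no communication. The better of the two options takes

$$\tilde O\big(Q\,(\sqrt\kappa+b/n+\min\{1/k,b\})\big) \tag{2}$$

steps.

Up to logarithms, compression is therefore free whenever $k\ge1/(\sqrt\kappa+b/n)$. This threshold grows linearly with the total batch size until the critical size $n=b/\sqrt\kappa$. That agrees qualitatively with the observation of Xu et al. that larger batches tolerate less sparsity. Beyond the critical size, compression by a factor $\sqrt\kappa$ remains free however large the batch becomes.

## 5. Optimality

### 5.1. Arbitrary protocols

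**Theorem 5.1.** *Let $Q\ge\ell^7$ and $d\ge\ell^2$. Every randomized protocol that succeeds on all instances satisfying the assumptions needs*

$$\tilde\Omega\big(Q\,(1+b/n+\min\{1/k,b\})\big)$$

*steps. This holds even if messages to the server are unrestricted.*

The proof is in Appendix B. Hence (2) is optimal among all protocols whenever noise or bandwidth is the bottleneck.

### 5.2. Ablation Study

A protocol is *zero-respecting* if each participant's queries, transmitted vectors and output are supported on coordinates where it has already seen a nonzero entry, in its own oracle answers or in received vectors. Scalars may be exchanged freely. Local SGD, LAMB, SLAMB and SHOM are zero-respecting when started at the origin.

In parts (b) and (c) below, masks are Random-$k$ masks independent of the past, and the retained coordinates have unlimited precision. In addition, one unrestricted exchange is allowed in any $\lceil1/k\rceil$ consecutive steps.

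**Theorem 5.2.** *Let $\kappa,Q\ge C$ and $d\ge Q\sqrt\kappa$. Consider a zero-respecting protocol that succeeds on all instances.*

*(a) It needs $\Omega(Q\sqrt\kappa)$ steps.*

*(b) Suppose that all vectors in a step pass through one shared mask, and that $N_*=\min\{\sqrt\kappa,(kb)^{1/8}\}\ge\ell^2$. Then it needs $\Omega\big(QN_*/(k\ell^2)\big)$ steps.*

*(c) Suppose that the server's vector to each node passes through a mask, shared or private, and that nodes query only on coordinates received from the server. Then it needs $\Omega\big(Q\sqrt\kappa/(nk)\big)$ steps.*

The proof is in Appendix C. Part (a) is Zhou's bound in our model. Together with Theorem 5.1, it shows that **(2) is the minimax complexity of zero-respecting protocols**, up to logarithms.

Part (b) covers SLAMB and Local SGD with synchronization period at least $1/k$. Part (c) covers methods without local compensation. For example, take $\sqrt\kappa=b/n=1/k=n^2$. Then SHOM needs $\tilde O(Qn^2)$ steps, a shared mask needs $\tilde\Omega(Qn^{17/8})$, and a method without local compensation needs $\Omega(Qn^3)$.

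## 6. Conclusions

With a Lipschitz Hessian, one algorithm attains the accelerated rate, linear speedup and the optimal bandwidth cost, for every number of nodes. The result supports SLAMB's combination of sparse momentum and local compensation, and shows that its shared mask has a polynomial cost in the worst case.

Our model has homogeneous data and Euclidean geometry. It charges each link separately and ignores latency. SHOM as stated stores an epoch of history, and we have not optimized the logarithmic factor, which is $\ell^{31}$. We make no empirical claim. For parallel protocols that are not zero-respecting, we have not proved that the term $Q\sqrt\kappa$ is necessary.

## A. Proof of Theorem 4.1

### A.1. Filter estimates

Since $\log(2S)\le\ell$, we have $|D|^{1/\ell}\le e$ for $|z|<1$.

**Lemma A.1.** *Let $|z|<1$, $\eta\ge0$, $0\le\lambda\le S^2/100$ and $P=D^\alpha+\eta D^{1/2}$. Then*

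$$|P|\ge\tfrac13\big(|D|^\alpha+\eta|D|^{1/2}\big),\qquad |P+\lambda z|\ge\frac{|P|+\lambda|z|}{4\ell}.$$

*Proof.* Complex numbers $p,q$ at an angle $\psi$ satisfy $|p+q|\ge\cos(\psi/2)(|p|+|q|)$. Since $|\arg D|<\pi/2$, the two terms of $P$ make an angle of at most $3\pi/4$. This gives the first bound.

If $|1-z|\ge1/2$, then $|P|\ge S^2/(12e)\ge2\lambda$, and the second bound follows.

Otherwise, by conjugation, we may assume $z=|z|e^{-i\theta}$ with $0\le\theta\le\pi/6$. Put $\phi=\arg(1-z)\ge0$. In the triangle with vertices $0,1,z$, the angle at $1$ is at most the angle at $z$, because $|z|<1$. Hence $\phi\le(\pi-\theta)/2$. Since $\arg P\in[\phi/2,\alpha\phi]$, the angle between $P$ and $z$ is at most

$$\alpha\phi+\theta\le\pi-\frac{\pi-\theta}{2\ell}\le\pi-\frac1\ell .$$

Finally, $\sin(1/(2\ell))\ge1/(4\ell)$. ∎

Call a random sequence $(p_t)_{t<S}$ in a Euclidean space *admissible* if $p=p'+p''$, where $p'$ is a martingale difference sequence with $\sum_t\mathbb E\|p'_t\|^2\le CS^2$, and $\sum_t\|p''_t\|\le CS$ surely.

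**Lemma A.2.** *Fix an orthogonal decomposition of the space. On each summand apply a scalar filter $h$ that is analytic in the unit disc and satisfies $|h|\le C\ell|D|^{-1/2}$ on $|z|=e^{-1/S}$. The filter may depend on the summand. For an admissible input, the output $o$ satisfies $\mathbb E\sum_{t<S}\|o_t\|^2\le C\ell^3S$.*

*Proof.* For $z=e^{-1/S+i\theta}$ with $|\theta|\le\pi$, we have $|D|\ge c(1+S|\theta|)$. Parseval's identity gives

$$\sum_{t<S}h_t^2\le C\ell^2\int_{-\pi}^{\pi}\frac{d\theta}{1+S|\theta|}\le\frac{C\ell^3}{S}.$$

So the response to a single input $p_\tau$ has total squared norm at most $C\ell^3\|p_\tau\|^2/S$. The responses to the terms $p'_\tau$ are orthogonal in expectation. Sum the responses to the terms $p''_\tau$ by the triangle inequality. ∎

### A.2. One call

Write $H=\nabla^2f(y)$. Let $\Pi_\gamma$ project onto the eigenspaces of $H$ with eigenvalue at least $-\gamma/2$.

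**Proposition A.3.** *Let $\zeta=\nabla f(y)+(H+\gamma I)w-a$, and suppose $\|\zeta\|\le2\gamma r$. With probability at least $1-\ell^{-2}$, Solve returns either*

- *a solution $x$ with $\|\zeta+(H+\gamma I)x\|\le\gamma r/\ell$, or*
- *an alarm vector $v$ with $\|\Pi_\gamma v\|\le1/\ell$.*

*Regardless of $\zeta$, a call takes $O(\ell S)$ steps and every solution has norm at most $C\ell^4r$.*

*Proof.* **Linearization.** Put $\zeta'=\Gamma\zeta/(\gamma r)$ and $\Lambda=\Gamma(H+\gamma I)/\gamma$. Then $\|\zeta'\|\le2\Gamma$ and $\|\Lambda\|\le\Gamma(1+\kappa)\le S^2/100$. Taylor's theorem gives

$$g_t^{(i)}=\zeta'+\Lambda x_t^{(i)}+\nu_t^{(i)},\qquad\nu_t^{(i)}=\xi_t^{(i)}+e_t^{(i)}.$$

The oracle noise $\xi_t^{(i)}$ has conditional variance at most $16\Gamma^2b\le nS$. The remainder satisfies

$$\|e_t^{(i)}\|\le\frac{\Gamma\rho r}{\gamma}\big(1+\|x_t^{(i)}\|^2\big)\le R^{-2}\big(1+\|x_t^{(i)}\|^2\big).$$

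Let $\omega_t=\hat u_t-\bar u_t$ and $\chi_t^{(i)}=\hat m_t^{(i)}-m_t$. The algorithm is a linear system driven by $\zeta',\nu,\omega,\chi$.

Extend this system to all $t<S$ as follows. Set $\nu_t$, $\omega_t$ or $\chi_t$ to zero whenever the group $\{x_t^{(i)}\}_i$, $\{u_t^{(i)}\}_i$ or $\{m_t\}$, respectively, is not accepted. The extension agrees with the algorithm up to and including the first rejected group. Each acceptance is determined before the corresponding noise is drawn. Hence $\xi,\omega,\chi$ remain martingale differences, and the contributions of different nodes remain conditionally independent.

**Inputs.** The accepted vectors have total energy at most $\Theta+(2n+1)S\le4\Theta$. With (1), this gives

$$\sum_t\frac1n\sum_i\|e_t^{(i)}\|\le5S,\qquad\sum_t\mathbb E\|\omega_t\|^2\le\frac{5\Gamma^2R^2S}{k}\le5S^2,\qquad\sum_t\mathbb E\|\chi_t^{(i)}\|^2\le\frac{5R^2S}{k}\le5S^2 .$$

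Give families $(p^{(i)})_i$ the squared norm $\frac1n\sum_i\|p^{(i)}\|^2$, and write $\tilde p^{(i)}=p^{(i)}-\bar p$. Centering does not increase this norm. Also $\|e_t/\sqrt n\|\le\frac1n\sum_i\|e_t^{(i)}\|$. Therefore the sequences

$$\bar\nu,\qquad\omega,\qquad\sqrt n\,\bar\chi,\qquad\tilde\nu/\sqrt n,\qquad\tilde\chi,\qquad\beta=(S\zeta'/\Gamma,0,0,\dots)$$

are all admissible. The constant sequence $\zeta'$ equals $\Gamma D^{-1}\beta$.

**Transfer functions.** Let $A=D^\alpha$. Lines 2–4 of Algorithm 1 read

$$m=D^{1/2-\alpha}\bar g+D^{1-\alpha}\omega,\qquad Zx^{(i)}=-z\big(g^{(i)}+\sqrt n\,m+\sqrt n\,\chi^{(i)}\big). \tag{3}$$

Since $1+\sqrt nD^{1/2-\alpha}=Z/A$, averaging over nodes cancels the drag:

$$A\bar x=-z(\bar g+h),\qquad h=\frac{\sqrt nD}{Z}\,\omega+\frac AZ\sqrt n\,\bar\chi .$$

On an eigenspace of $\Lambda$ with eigenvalue $\lambda$, we obtain

$$\bar x=-\frac{z(\Gamma D^{-1}\beta+\bar\nu+h)}{A+\lambda z},\qquad\bar g=\frac{A(\Gamma D^{-1}\beta+\bar\nu)-\lambda zh}{A+\lambda z},$$

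$$\tilde x=-\frac{z(\tilde\nu+\sqrt n\tilde\chi)}{Z+\lambda z},\qquad\tilde u=D^{-1/2}\,\frac{Z\tilde\nu-\lambda z\sqrt n\tilde\chi}{Z+\lambda z}.$$

On the range of $\Pi_\gamma$ we have $\lambda\ge\Gamma/2$. By Lemma A.1, all these filters are then analytic in the unit disc.

On $|z|=e^{-1/S}$, put $s=|D|\ge1/2$. Then $|A|\asymp s^2$ and $|Z|\asymp s^2+\sqrt{ns}$. In particular,

$$|A/Z|\le C,\qquad|\sqrt nD/Z|\le C\min\{\sqrt s,\sqrt n/s\}.$$

Lemma A.1, equation (3) and $\bar u=D^{-1/2}\bar g$ now bound each transfer function by $C\ell$ times the corresponding entry below.

| Output | from $\beta$ | from $\bar\nu$ or $\sqrt n\bar\chi$ | from $\omega$ |
|---|---|---|---|
| $\bar x$ | $s^{-1}$ | $s^{-2}$ | $s^{-3/2}$ |
| $\bar u/(\Gamma\sqrt n)$ | $s^{-3/2}$ | $s^{-1/2}$ | $s^{-3/2}$ |
| $m$ | $s^{-1/2}$ | $s^{-3/2}$ | $s^{-1}$ |

The transfer functions from $\tilde\nu/\sqrt n$ and $\tilde\chi$ to $\tilde x$ and $\tilde u/\sqrt n$ are likewise at most $C\ell s^{-1/2}$. Lemma A.2 thus applies to all of them.

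Let $\mathcal E$ be the total energy of all vectors in the extended system after projection by $\Pi_\gamma$. Splitting each family into its mean and its centered part gives

$$\mathbb E\,\mathcal E\le C\ell^3nS. \tag{4}$$

**An alarm occurs.** The scores sum to at least $\Theta$, and no score exceeds its energy. Given the trajectory, the selected unit vector therefore has $\mathbb E\|\Pi_\gamma v\|^2\le\mathcal E/\Theta$. By (4) and Markov's inequality, the probability of an alarm with $\|\Pi_\gamma v\|>1/(2\ell)$ is at most $C\ell^5/R^2=C\ell^{-3}$. Rounding changes $v$ by at most $2S^{-2}\le1/(2\ell)$.

**No alarm occurs.** For $1\le p\le3$, the coefficient of $z^j$ in $D^{-p}$ is of order $S^{-p}(j+1)^{p-1}$. Hence $0<\varphi_t\le C/S$ and $\Phi=\sum_t\varphi_t\asymp1$. The energy bound shows that $x'=\sum_t\varphi_t\bar x_t/\Phi$ has norm at most $CR$.

Apply $D^{-1}$ to the first identity in (3) and evaluate at time $S-1$. On the whole space $\mathbb R^d$, this gives

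$$\Phi(\zeta'+\Lambda x')=\frac1S\sum_tm_t-(D^{-\alpha}\omega)_{S-1}-\sum_t\varphi_t\bar\xi_t-\sum_t\varphi_t\bar e_t .$$

The first term has norm at most $2R$, and the last at most $C$. In the extended system, the two middle terms have second moments at most $C$. They are therefore at most $R$ except with probability $C/R^2$. Rounding adds at most $\|\Lambda\|S^{-2}\le1$ to the residual.

Thus $\|\zeta'+\Lambda x'\|\le CR\le\Gamma/\ell$. Multiplying by $\gamma r/\Gamma$ proves the claim for $x=rx'$.

**Cost.** The monitor ensures that every transmitted number takes $O(\ell)$ bits. An iteration costs $O(\ell)$ steps, and the dense exchange costs $O(\ell/k)$. ∎

### A.3. One attempt

Let $q(w)=\langle\nabla f(y),w\rangle+\frac12\langle w,Hw\rangle$. Since $L\Delta/\varepsilon^2=\kappa Q$, we have $1\le J\le\ell$.

**Lemma A.4.** *Suppose $f(y)\le f(0)$. With probability at least $1/2$, some candidate $w$ satisfies $\|\nabla f(y+w)\|\le\varepsilon/2$ or $q(w)\le-4\delta$.*

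*Proof.* We maintain the invariant

$$\|\nabla f(y)+(H+\gamma_jI)w_j\|\le\gamma_jr/\ell. \tag{5}$$

It holds at $j=J$ because $\|\nabla f(y)\|\le\sqrt{2L\Delta}$. Given (5) at the earlier levels, a down call has $\|\zeta\|\le(1+2/\ell)\gamma_jr$, and an up call has $\|\zeta\|\le(1+1/\ell)\gamma_ir$. So Proposition A.3 applies, and a correct solution in the down sweep preserves (5).

There are at most $2\ell$ calls. All are correct with probability at least $1-2/\ell$, which we now assume. There are three cases.

*The down sweep reaches $j=0$ with $\|w_0\|\le r$.* Then

$$\|\nabla f(y+w_0)\|\le\mu r/\ell+\mu r+\rho r^2/2\le\varepsilon/2.$$

*The down sweep finds $\|w_j\|>r$.* By (5),

$$\min_\pm q(\pm w_j)\le\tfrac12\langle w_j,\nabla f(y)+Hw_j\rangle\le-\gamma_j\|w_j\|^2/4\le-4\delta.$$

*An alarm occurs.* Let the last alarm be at level $j$, with vector $v$. Then $j<J$, since $\Pi_{\gamma_J}=I$. The intervals $[-\gamma_i/2,-\gamma_i/4)$ for $j<i\le J$ cover the spectrum of $H$ below $-\gamma_j/2$. For one of them, the spectral projection $\Pi'$ satisfies $\|\Pi'v\|^2\ge1/(2\ell)$.

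The up call at that level $i$ used $v$ and returned a solution $x$. By (5),

$$(H+\gamma_iI)x=\gamma_ir(v+e),\qquad\|e\|\le2/\ell.$$

Hence $\|\Pi'x\|\ge r/(2\sqrt\ell)$, and this interval contributes at most $-\gamma_ir^2/(16\ell)$ to $\langle x,Hx\rangle$.

On the positive eigenspaces, $v+e$ has norm at most $3/\ell$. Since $\lambda/(\lambda+\gamma_i)^2\le1/(4\gamma_i)$, these eigenspaces contribute at most $9\gamma_ir^2/(4\ell^2)$. All remaining contributions are nonpositive. Therefore

$$\min_\pm q(\pm x)\le\tfrac12\langle x,Hx\rangle\le-\mu r^2/(64\ell)=-4\delta. \qquad∎$$

### A.4. Completion of the proof

**Gradient estimates.** Let $\varepsilon'=\varepsilon\ell^{-6}$. While $f(y)\le f(0)$, every test point has gradient norm at most the known bound $G_0=\sqrt{2L\Delta}+CL\ell^4r$.

Each node averages $1+\lceil C\sigma^2/(n\varepsilon'^2)\rceil$ samples and sends the result rounded to accuracy $\varepsilon'/6$. It sends zero if the norm exceeds $G_0+n\varepsilon'$, so $O(\ell d)$ bits suffice. By Chebyshev's inequality, with probability at least $0.9$ no node exceeds this cap and the mean is within $\varepsilon'/3$ of the gradient.

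Repeat this $\ell$ times, and select an estimate that is within $2\varepsilon'/3$ of a majority of the estimates. By Hoeffding's inequality, its error is at most $\varepsilon'$ except with probability $e^{-\ell/4}$.

**Progress.** Every candidate has norm at most $C\ell^4r$. Thus $\rho\|w\|^3\le\delta$ and $\varepsilon'\|w\|\le\delta/2$. Both $f(y+w)-f(y)$ and $\langle\nabla f(y+w/2),w\rangle$ are within $\rho\|w\|^3/6$ of $q(w)$.

If the estimates are accurate, every move therefore lowers $f$ by at least $\delta$, and every output is $\varepsilon$-stationary. Moreover, the event of Lemma A.4 forces a move or an output.

There can be at most $\Delta/\delta=O(\ell^9Q)$ moves. Run $12(\lceil\Delta/\delta\rceil+1)$ attempts. The probability that any estimate is inaccurate is at most $1/6$. By Lemma A.4 and comparison with a binomial variable, the probability of accurate estimates but no output is also at most $1/6$. Each attempt takes $O(\ell^2S)$ steps, so the total is $O(\ell^{11}QS)$. ∎

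## B. Proof of Theorem 5.1

### B.1. Construction

We build a chain in which each link is hidden in a cone of exponentially small measure. Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Put

$$\tau(a)=\int_{-\infty}^a\Psi(s+3)\Psi(2-s)\,ds,\qquad\vartheta_j(a)=\int_{-\infty}^a\Psi(s)\Psi(2^j+4-s)\,ds .$$

Then $0\le\tau\le5$, with $\tau'=1$ on $[-2,1]$. Also $0\le\vartheta_j\le2^j+4$, with $\vartheta_j'=1$ on $[1,2^j+3]$.

For an integer $J\le\ell$ chosen below, split $x$ into blocks $y_1,\dots,y_J$ of dimension $d'=\lfloor d/J\rfloor\ge\ell$. Ignore any remaining coordinates. Write $[y]=\sqrt{1+\|y\|^2}$.

Take a complete binary tree with $N=2^J-1$ vertices and leaves at height $1$. Number its vertices in the order left subtree, root, right subtree. A vertex $s$ at height $j$ carries an independent uniform vector $v_s\in\{\pm1/\sqrt{d'}\}^{d'}$ and the function

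$$a_s(x)=2\langle v_s,y_j\rangle-[y_j].$$

Say that $x$ *hits* $s$ if $a_s(x)\ge0$. By Hoeffding's inequality, a fixed $x$ hits $s$ with probability at most $e^{-d'/8}$. Note also that $\|\nabla a_s\|\ge1$ everywhere.

Each subtree has a value $F$ and a completion gate $E$. For the empty tree, $F=0$ and $E=1$. Consider a root at height $j$ with function $a$, left pair $(F',E')$ and right pair $(F'',E'')$. With $\psi=\Psi((a-1)/2^j)$, define

$$F=(1-\psi)\big(F'-E'\tau(a)\big)+\psi\big(F''-V_{j-1}-5\big)-\vartheta_j(a),\qquad E=\Psi(a-2^j-2)\,E''.$$

Here $V_0=0$ and $V_j=2V_{j-1}+2^j+9=O(j2^j)$. By induction, $-V_j\le F\le0$. The second bracket never exceeds the first, so

$$\partial F/\partial a\le-(1-\psi)E'\tau'(a)-\vartheta_j'(a). \tag{6}$$

For the whole tree, set $\hat F=F+\frac12\sum_j[y_j]$. Let $\hat F^{t}$ be the same function with $v_s$ replaced by zero for all $s>t$.

**Proposition B.1.**

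1. *$\hat F(0)-\inf\hat F\le C\ell2^J$, and the first three derivatives of $\hat F$ have operator norms at most $G=C\ell^4$.*
2. *If $x$ hits no $s>t$, then $\nabla\hat F(x)=\nabla\hat F^{t+1}(x)$.*
3. *If $x$ does not hit $N$, then $\|\nabla\hat F(x)\|\ge1/7$.*

*Proof.* 1. The gap is at most $V_J$. For $1\le q\le3$, the $q$-th derivatives of $a$ and $\vartheta_j(a)$ are $O(1)$, those of $E'\tau(a)$ are $O(j^q)$, and those of $\psi$ are $O(2^{-j})$. Let $M_q(j)$ be the supremum of $\|\nabla^qF\|$ at height $j$. Leibniz's rule, induction on $q$ and $V_j=O(j2^j)$ give $M_q(j)\le M_q(j-1)+Cj^q$. Hence $M_q(J)\le CJ^4$.

2. We show by induction that the replacement leaves $F$ unchanged near $x$, for every subtree whose first index is at most $t+1$. Let $s$ be the root.

If $s\le t$, the root and the left subtree are untouched, and we apply the induction to the right subtree.

If $s>t$, then $a_s<0$ near $x$ both before and after the replacement, so $F=F'-E'\tau(a_s)$. For $s=t+1$, this involves no replaced vector. For $s>t+1$, the last vertex $s-1$ of the left subtree is not hit. Then $E'=0$ near $x$, and we apply the induction to the left subtree.

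3. The whole tree has $E(x)=0$. Walk down from the root. At a vertex of height $j$, go right if $a>2^j+3$, go left if $a<1$ and $E'<1$, and stop otherwise. Every subtree entered has gate value below $1$, so it is nonempty. The walk therefore stops at a vertex $s$, say at height $i$.

We claim that

$$\nabla_{y_i}\hat F=-p\,\nabla a_s+\frac{y_i}{2[y_i]},\qquad p\ge0,\qquad p\ge1\ \text{ if }a_s\ge-2 .$$

The subtree of $s$ depends on $y_i$ only through $a_s$. Its contribution has this form by (6) and the stopping rule. Near $x$, a right turn passes on $F''$ with coefficient one, and a left turn passes on $F'$ with coefficient one. The only other ancestor terms that can involve $y_i$ are the terms $-\tau(a)E'$ at left turns.

Such an $E'$ is a product of gates along the rightmost path of the left subtree. If $\nabla_{y_i}E'\ne0$, every vertex of that path above height $i$ has $a>1$. The walk then followed that path, so the factor at height $i$ belongs to $s$. This factor is nondecreasing in $a_s$, so the term can only increase $p$. This proves the claim.

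If $a_s\ge-2$, the block gradient has norm at least $1-\frac12$. If $a_s<-2$, then $\|y_i\|>1/3$ and $\langle\nabla a_s,y_i\rangle=a_s+1/[y_i]<0$. The component of the gradient along $y_i$ is then at least $\|y_i\|/(2[y_i])>1/7$. ∎

### B.2. Information argument

Set $r_0=8G\sqrt{\varepsilon/\rho}$ and $f(x)=8\varepsilon r_0\hat F(x/r_0)$. The Hessian of $f$ is $\rho$-Lipschitz and has norm at most $\sqrt{\rho\varepsilon}\le L$. Choose the largest $J$ with $C\ell^52^J\le Q$. Then the gap is at most $\Delta$, and $N\ge cQ/\ell^5\ge4\ell$. By part 3, every $\varepsilon$-stationary point, divided by $r_0$, hits $N$. We suppress this rescaling below.

The oracle tosses a coin with head probability $p=\min\{1,64G^2/b\}$. It returns $\nabla f(x)/p$ on heads and zero on tails. It is unbiased, with variance at most $\sigma^2$.

**Bandwidth.** Let $W=\lfloor\min\{1/p,d'/(32B)\}\rfloor$, and suppose $W\ge1$. Consider $M=\lfloor(N-1)/\ell\rfloor$ windows of $W$ steps, numbered from zero. Except with probability $nM/\ell!$, no node has more than $\ell$ heads in any window. Fix such coins, and fix all random seeds.

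Define an ideal execution in which a node's $h$-th head in window $m$ is answered using $\hat F^{m\ell+h}$. At the start of window $m$, the state of the entire system depends only on $v_1,\dots,v_{m\ell}$.

During the window, a node receives one of at most $2^{(B+1)W}\le e^{d'/16}$ message sequences. For each fixed sequence, its $h$-th head query depends only on $v_1,\dots,v_{m\ell+h-1}$. Take a union bound over sequences, queries and vertices. Except with probability $nN^2e^{-d'/16}$, no such query hits a vertex $s\ge m\ell+h$.

In that event, part 2 shows that the real and ideal executions agree. The ideal output is independent of $v_N$, so it hits $N$ with probability at most $e^{-d'/8}$. These exceptional probabilities sum to less than $1/10$. Hence $MW$ steps do not suffice.

**Samples and steps.** Order all heads by time and then by node, and answer the $h$-th using $\hat F^h$. The same comparison, with no union over messages, shows that success with fewer than $N$ heads has probability below $1/10$. By Markov's inequality, $\Omega(N/(np))$ steps are needed. Answering step $t$ using $\hat F^t$ shows similarly that $N-1$ steps do not suffice.

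For some choice of the vectors, the protocol therefore needs

$$\Omega\big(N\max\{1,\ 1/(np),\ W/\ell\}\big)=\tilde\Omega\big(Q(1+b/n+\min\{1/k,b\})\big)$$

steps. ∎

## C. Proof of Theorem 5.2

### C.1. Construction

Let $\mathcal L$ be the Laplacian of the path on $3N$ vertices, and let $\mathcal G=(I+N^2\mathcal L)^{-1}$. Let $e_{\rm in}$ and $e_{\rm out}$ be the unit-norm indicators of the first and last $N$ coordinates.

The $j$-th column $g$ of $\mathcal G$ is nonnegative and sums to one. For $i<j$, summing the first $i$ equations gives $g_{i+1}=g_i+N^{-2}\sum_{l\le i}g_l$. Hence $g_i\le g_{i+1}\le(1+3/N)g_i$. The same holds from the other end, so every entry is at least $c_1/N$, with $c_1=e^{-9}/3$. Consequently,

$$c_1\le\langle e,\mathcal Ge'\rangle\le1\qquad\text{for }e,e'\in\{e_{\rm in},e_{\rm out}\}. \tag{7}$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{N^2,(2N^2-|t|)_+\}$. It is convex and is quadratic on $[-N^2,N^2]$. Moreover $|\psi'|\le2N^4$, and $\psi''$ is 1-Lipschitz.

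Fix a smooth, nonnegative, nondecreasing $\Phi$ that is constant near $\pm\infty$ and has $\Phi'=2/c_1$ on $[-1,1+2/c_1]$. For blocks $x_1,\dots,x_M\in\mathbb R^{3N}$, put $\iota_m=\langle e_{\rm in},x_m\rangle$, $o_m=\langle e_{\rm out},x_m\rangle$ and $o_0=1$. With $\Psi$ as in Appendix B, set

$$F(x)=\sum_{m=1}^M\Big[\tfrac12\|x_m\|^2+\sum_{j<3N}\psi(x_{m,j}-x_{m,j+1})-\Psi(o_{m-1})\Phi(\iota_m)\Big].$$

Its gap is $O(M)$, its gradient is $O(N^2)$-Lipschitz, and its Hessian is $O(1)$-Lipschitz. Thus $f(x)=\varepsilon r_0F(x/r_0)$, with $r_0=C\sqrt{\varepsilon/\rho}$, satisfies the assumptions when $M=\lfloor cQ\rfloor$ and $N\le c\sqrt\kappa$. It uses $3NM\le d$ coordinates.

**Lemma C.1.** *If $N\ge C$ and $\|\nabla F(x)\|\le1$, then $o_M\ge1$.*

*Proof.* Suppose $o_{m-1}\ge1$. The gradient of the first two terms of block $m$ equals $pe_{\rm in}+p'e_{\rm out}+e$, where $p=\Phi'(\iota_m)$, $0\le p,p'\le C$ and $\|e\|\le1$. Strong convexity gives $\|x_m\|\le C$. All links are therefore in their quadratic range, and

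$$x_m=\mathcal G(pe_{\rm in}+p'e_{\rm out}+e).$$

If $o_m<1$, then (7) gives $p+p'<2/c_1$ and $\iota_m\in[-1,1+2/c_1]$. This forces $p=2/c_1$, a contradiction. The lemma follows by induction on $m$. ∎

Divide each block into consecutive *stages*. Its first $N$ coordinates form one stage, each of the next $N$ forms a *narrow* stage, and the last $N$ form one stage. Let $s(x)$ be the last stage on which $x$ is nonzero, with $s(0)=0$.

Then $\nabla F(x)$ vanishes after stage $s(x)+1$, and its component on that stage has norm at most $CN^4$. By Lemma C.1, a successful protocol must reach the final stage.

### C.2. The three bounds

**(a)** Take $N=\lfloor c\sqrt\kappa\rfloor$ and exact gradients. Each step reveals at most one new stage, so at least $NM$ steps are needed.

**(b)** Take $N=\lfloor cN_*\rfloor\ge4\ell$ and $h=\lceil1/k\rceil$. The oracle multiplies the component on stage $s(x)+1$ by $h$ with probability $1/h$, which we call a head, and by zero otherwise. It is unbiased, with variance at most $C\varepsilon^2N^8h\le\sigma^2$.

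Suppose the protocol runs for $T\le NM/k$ steps, and split time into intervals of $h$ steps. Except with probability $n(NM+1)/\ell!<1/10$, no node has more than $\ell$ heads in any interval.

Divide the execution into phases. Let $s$ be the last stage seen by anyone at the start of a phase. End the phase after the first step that closes an interval, contains an unrestricted exchange, or has a mask meeting stages $s+1,\dots,s+\ell$.

Before that step, messages carry nothing beyond stage $s$, and each node advances only through its own heads. Outside the exceptional event, a phase therefore advances $s$ by at most $\ell$.

Call a phase narrow if stages $s+1,\dots,s+\ell$ are all narrow. Reaching the final stage then requires at least $NM/(2\ell)$ completed narrow phases. During a narrow phase, each mask meets these stages with probability at most $k\ell$. The expected number of narrow phases completed in $T$ steps is thus at most $3k\ell T+1$. Markov's inequality gives $T=\Omega\big(NM/(k\ell^2)\big)$.

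**(c)** Use the instance from (a). We follow the counting argument described by Tyurin (2026). Let $s$ be the last stage on which any node has received a nonzero entry from the server. No query extends beyond $s$, so the server has seen nothing beyond $s+1$.

If stage $s+1$ is narrow, a step's masks deliver it to some node with probability at most $nk$. Including unrestricted exchanges, the expected number of narrow stages delivered in $T$ steps is at most $nkT+kT+1$. Success requires all $NM$ of them. Markov's inequality gives $T=\Omega\big(NM/(nk)\big)$. ∎
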